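# Volumetric Sharpness Determines the Regret of Safe Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes noisy linear responses to its actions and maximizes a Lipschitz function of the response. With probability $1-\delta$, every response must lie in a given compact safety set. Hutchinson, Turan and Alizadeh bounded the regret of this problem through the *sharpness* of the set, which gives a sufficient condition for learning. For convex action sets, we give a necessary and sufficient condition: the best reward that can be learned safely is the essential supremum of the reward over the feasible responses. Deterministic algorithms can guarantee at most the supremum over the interior, which may be much smaller. We then introduce *volumetric sharpness* and show that, for well-conditioned responses, it determines the minimax regret for every compact safety set, up to logarithmic factors in the regret and in $\delta$. In particular, $\tilde{\mathcal O}(\sqrt T)$ regret is possible even when the safety set has no interior near the optimum. We also compute the optimal rate under a non-resonance constraint, and exhibit a single safety set whose optimal regret exponent steps through $1,\frac23,\frac47,\frac8{15},\dots$ as $\delta$ increases.

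## 1. Introduction

Most algorithms for learning under stage-wise safety constraints follow one principle. They maintain a confidence set of models and play only actions that are safe under all of them. To use an action, such an algorithm must fit a whole region of possible responses inside the safety set, so its performance depends on the shape of that set.

Hutchinson et al. (2023) made this dependence precise for arbitrary compact safety sets. Their *sharpness* measures how far one may have to move from a feasible point before a ball of radius $\Delta$ fits inside the set. They proved $\tilde{\mathcal O}(T^{2/3})$ regret when sharpness is linear in $\Delta$. This is an upper bound for one algorithm. It does not say which safety sets allow safe learning, or whether sharpness measures the difficulty of the problem itself.

We answer both questions. Sharpness is the right quantity for convex sets, and more generally for sets with a thick complement. In general it is not, because certifying individual actions can be far from optimal. It suffices to certify a *distribution* from which a draw is unlikely to be unsafe under each plausible model. This can be possible even when every action in its support is unsafe under some plausible model. If the agent draws only a few times, all $T$ rounds are safe with high probability. The safety requirement itself is unchanged.

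Accordingly, we replace balls that fit inside the set with balls that fit except for a fraction $\eta$ of their volume. Write $\mathrm{VSharp}(\Delta,\eta)$ for the resulting quantity. Our results are as follows.

- **Optimal regret.** The minimax regret is characterized by
$$\sup_{T^{-1/2}\le\Delta\le1}\mathrm{VSharp}(\Delta,\eta)/\Delta^2 .$$
The lower bound holds with $\eta$ of order $\delta$. The upper bound holds, up to logarithmic factors, with $\eta$ of order $\delta/\log T$. Both apply to each individual safety set (Theorem 2).
- **Learnability.** Sublinear regret is possible exactly when the maximum of the reward over the feasible responses equals its essential supremum. Attaining it can require randomization (Theorem 3).
- **Dependence on $\delta$.** The optimal regret can be polynomial in $1/\delta$ (Theorem 4), and its exponent in $T$ can depend on $\delta$ (Theorem 5). The latter result shows that the two values of $\eta$ above cannot be brought within a constant factor.

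We assume that the action set is convex and contains a safe ball around the origin. The results are statistical: we do not optimize the dependence on dimension or claim computational efficiency.

**Related work:** The closest work is Hutchinson et al. (2023), whose model we use. Hutchinson et al. (2024) later obtained $\tilde{\mathcal O}(\sqrt T)$ regret for convex safety sets and linear rewards. Certification of individual actions also underlies algorithms for linear constraints (Amani et al., 2019; Moradipari et al., 2021), Gaussian process constraints (Sui et al., 2015), and linear constraints on nonconvex feature sets (Roknilamouki et al., 2025). Sridharan and Yoo (2024) treat general constraint classes with a randomized algorithm, but its distributions are supported on certified actions. Pacchiano et al. (2021) use distributions to satisfy a constraint in expectation, which is a weaker requirement than ours. Lower bounds for linear constraints appear there and in Gangrade et al. (2024). We know of no published characterization for general safety sets.

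Several of our ingredients have precedents. Determinant-based rare switching is due to Abbasi-Yadkori et al. (2011). Inflating the exploration bonus to offset caution appears in Pacchiano et al. (2021), although our bonus is quadratic in the confidence width. Randomization is known to help under ambiguity (Delage et al., 2019), to give robustness for irregular decision regions (Cohen et al., 2019), and to allow competition with smoothed benchmarks in bandits (Krishnamurthy et al., 2020). The exponents in Theorem 5 are familiar from bandits with limited batches or switches (Gao et al., 2019; Simchi-Levi and Xu, 2019). Here they arise from safety alone, with no limit on adaptivity.

**Notation:** The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathcal B(z,s)$ is the closed ball with center $z$ and radius $s$. Lebesgue measure is $|\cdot|$, and $\mathbf e_j$ is the $j$th coordinate vector. For positive definite $V$, we write $\|x\|_V^2=x^\top Vx$ for vectors and $\|H\|_V^2=\operatorname{tr}(HVH^\top)$ for matrices. The $n$th singular value and the pseudoinverse of $\Theta$ are $\sigma_n(\Theta)$ and $\Theta^+$. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $n,d,S,r,\kappa$ introduced below. In particular, they do not depend on the safety set.

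## 2. Problem Setup

In round $t\in[T]$, the agent chooses $x_t\in\mathcal A\subset\mathbb R^d$ and observes $y_t=\Theta_*x_t+\epsilon_t\in\mathbb R^n$, where $n\le d$. It earns $f(\Theta_*x_t)$. The action is *safe* if $\Theta_*x_t$ lies in the compact set $\mathcal E\subset\mathbb R^n$. The agent knows $\mathcal A,\mathcal E,f,T$ and the constants below, but not $\Theta_*$. We normalize the scales of the actions, noise and reward.

**Assumption 1.** The set $\mathcal A\subseteq\mathcal B(0,1)$ is compact and convex. The parameter $\Theta_*$ belongs to the set $\mathcal C^0$ of matrices whose rows have norm at most $S$.

**Assumption 2.** Given the past and $x_t$, each coordinate of $\epsilon_t$ has mean zero and is $1$-subgaussian.

**Assumption 3.** The function $f$ is $1$-Lipschitz on $\mathbb R^n$. (A Lipschitz function on $\mathcal E$ always has such an extension.)

**Assumption 4.** For some $r\in(0,1]$, the ball $\mathcal B(0,r)$ lies in $\mathcal A$, and its elements are safe under every $\Theta\in\mathcal C^0$.

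These assumptions hold throughout. Apart from the neighborhood of the origin required by Assumption 4, the compact set $\mathcal E$ is arbitrary. The feasible responses, optimal reward and regret are
$$\mathcal Y=\Theta_*\mathcal A\cap\mathcal E,\qquad f_*=\max_{\mathcal Y}f,\qquad R_T=\sum_{t=1}^T\big(f_*-f(\Theta_*x_t)\big)_+ .$$
The positive part has no effect on a safe trajectory.

An algorithm is **$\delta$-safe**, for $\delta\in(0,1)$, if
$$\mathbb P(\Theta_*x_t\in\mathcal E\text{ for all }t\in[T])\ge1-\delta$$
for every $\Theta_*\in\mathcal C^0$ and every noise satisfying Assumption 2. Given a class $\mathcal P\subseteq\mathcal C^0$, the minimax regret is
$$\mathfrak R_T(\delta,f)=\inf_{\delta\text{-safe algorithms}}\ \sup_{\Theta_*\in\mathcal P,\ \text{noise}}\mathbb E R_T,\qquad \mathfrak R_T(\delta)=\sup_f\mathfrak R_T(\delta,f).$$
By Gaussian noise we mean independent $N(0,I)$ noise.

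## 3. Proposed Algorithm

Let $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\Theta_t=\big(\sum_{s\le t}y_sx_s^\top\big)V_t^{-1}$. The following confidence set comes from applying a standard result to each row.

**Theorem 1** (Theorem 2 in Abbasi-Yadkori et al., 2011). *Let*
$$\sqrt\beta=\sqrt n\Big(\sqrt{d\log(1+T)+2\log(2nT/\delta)}+S+1\Big).$$
*With probability at least $1-\delta/(2T)$, for all $t\le T$ the parameter $\Theta_*$ lies in*
$$\mathcal C_t=\{\Theta\in\mathcal C^0:\|\Theta-\hat\Theta_t\|_{V_t}<\sqrt\beta\}.$$

Define the width $w_t(x)=2\sqrt\beta\|x\|_{V_t^{-1}}$, which is a norm in $x$. If $\Theta_*,\Theta\in\mathcal C_t$, then
$$\|(\hat\Theta_t-\Theta_*)x\|\le w_t(x)/2,\qquad\|(\Theta-\Theta_*)x\|\le w_t(x).\tag{1}$$

The algorithm takes a regret budget $B\ge\sqrt T$ and an integer $m\ge1$ that controls the number of random draws. Set $\delta_0=\delta/(2dm)$. A probability measure $\mu$ on $\mathcal A$ is **admissible** at time $t$ if
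$$\mu\{x:\Theta x\notin\mathcal E\}\le\delta_0\qquad\text{for every }\Theta\in\mathcal C_t .$$
The exceptional actions may differ from one $\Theta$ to another. The point mass at $0$ is always admissible.

> **Algorithm 1** (stop as soon as $T$ rounds have been played)
>
> *Pure exploration.* Play each of $r\mathbf e_1,\dots,r\mathbf e_d$ for $\lceil4\beta B/r^2\rceil$ rounds.
>
> *Phases.* Repeat the following, where $t$ is the number of rounds played so far.
> 1. Let $U_t(x)=f(\hat\Theta_tx)+2Bw_t(x)^2$.
> 2. Choose an admissible $\mu$ that maximizes $\min_{x\in\operatorname{supp}\mu}U_t(x)$.
> 3. Draw one action $x\sim\mu$. Play it for $\big\lceil((1+T)^{1/m}-1)/\|x\|_{V_t^{-1}}^2\big\rceil$ rounds, or until the end if $x=0$.

Step 2 is well defined. Since $\mathcal E$ is closed and the inequality defining $\mathcal C_t$ is strict, the admissible triples $(\hat\Theta_t,V_t,\mu)$ form a closed set, with $\mu$ in a weakly compact space. The objective is upper semicontinuous, so a Borel maximizer exists (Bertsekas and Shreve, 1978, Proposition 7.33).

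After pure exploration we have $V_t\succeq4\beta BI$, and hence
$$w_t(x)\le\|x\|/\sqrt B.\tag{2}$$
The next lemma, proved in Appendix A, reduces the analysis to finding one good admissible distribution.

**Lemma 1.** *Algorithm 1 is $\delta$-safe. Moreover, let $v\le f_*$. Suppose that whenever a phase starts with $\Theta_*\in\mathcal C_t$, some admissible $\mu$ satisfies*
$$f(\Theta_*x)\ge v-B\big(w_t(x)^2+1/T\big)\qquad\text{for all }x\in\operatorname{supp}\mu.\tag{3}$$
*Then $\mathbb E\sum_t(v-f(\Theta_*x_t))_+\le C\,mT^{1/m}B\log(2T/\delta)$.*

## 4. Regret Analysis

We first define the geometric quantity, and then state the upper and lower bounds.

### 4.1 Geometric Properties of Safety Sets

The proofs for this subsection are in Appendix A. For a compact $\mathcal D\subset\mathbb R^n$, let $\mathcal D_\Delta=\{z:\mathcal B(z,\Delta)\subseteq\mathcal D\}$. The Euclidean sharpness of Hutchinson et al. (2023) is $\mathrm{Sharp}_{\mathcal D}(\Delta)=\sup_{y\in\mathcal D}\operatorname{dist}(y,\mathcal D_\Delta)$.

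**Definition 1.** For $\eta\ge0$, a ball $Q$ is *$\eta$-clean* for $\mathcal D$ if $|Q\setminus\mathcal D|\le\eta|Q|$. For $\Delta\in(0,1]$, the *volumetric sharpness* of $\mathcal D$ at $y$ is
$$\rho_{\mathcal D}(y;\Delta,\eta)=\min\Big\{1,\ \inf\big\{\|y-z\|+s:\ s\ge\Delta,\ \mathcal B(z,s)\text{ is $\eta$-clean for }\mathcal D\big\}\Big\}.$$
We also write $\mathrm{VSharp}_{\mathcal D}(\Delta,\eta)=\sup_{y\in\mathcal D}\rho_{\mathcal D}(y;\Delta,\eta)$.

Thus $\rho_{\mathcal D}$ is the radius one must search around $y$ to find a clean ball of radius at least $\Delta$. It lies in $[\Delta,1]$, is nondecreasing in $\Delta$, and is nonincreasing in $\eta$. It reduces to sharpness when $\eta=0$ or when the complement of $\mathcal D$ is thick.

**Proposition 1.** *(a) We have $\rho_{\mathcal D}(y;\Delta,0)=\min\{1,\Delta+\operatorname{dist}(y,\mathcal D_\Delta)\}$.*

*(b) Suppose that every ball centered outside $\mathcal D$ has at least a fraction $\vartheta$ of its volume outside $\mathcal D$, as holds for convex sets with $\vartheta=1/2$. If $\eta<2^{-n}\vartheta$, then*
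$$\rho_{\mathcal D}(y;\Delta/2,0)\le\rho_{\mathcal D}(y;\Delta,\eta)\le\rho_{\mathcal D}(y;\Delta,0).$$

Otherwise the two notions can differ, even for a set that is the closure of its interior. Fix $b>0$, and remove from $[-1,1]$ the intervals $(1-j^{-b},\,1-j^{-b}+2^{-j})$ for all large $j$. The spacing of these holes makes $\rho_{\mathcal D}(1;\Delta,0)$ of order $\Delta^{b/(b+1)}$. Their total length in $[1-2\Delta,1]$ is exponentially small in $\Delta^{-1/b}$. Hence $\rho_{\mathcal D}(1;\Delta,\eta)\le2\Delta$ once $\Delta\le1/\mathrm{polylog}(1/\eta)$.

To pass from responses to actions, the upper bound on the rate uses a conditioning property.

**Definition 2.** For $\kappa\ge1$, a matrix $\Theta$ is *$\kappa$-regular* if $\sigma_n(\Theta)\ge1/\kappa$ and the following holds. For all $x\in\mathcal A$ and $y\in\Theta\mathcal A\cap\mathcal E$, some $x'\in\mathcal A$ satisfies $\Theta x'=y$ and $\|x'-x\|\le\kappa\|y-\Theta x\|$.

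**Proposition 2.** *A full-rank $\Theta$ is $\kappa$-regular for some $\kappa$ in each of these cases: (i) $n=d$; (ii) $\mathcal A$ is a polytope; (iii) $\mathcal E\subset\operatorname{int}(\Theta\mathcal A)$.*

### 4.2 Regret Bounds

Resolving responses to accuracy $\Delta$ takes about $\Delta^{-2}$ rounds. Until then, a safe agent aiming at $y$ must stay about $\rho_{\mathcal Y}(y;\Delta,\eta)$ away from it. This suggests the quantity
$$\Psi_T(y,\eta)=\sup_{T^{-1/2}\le\Delta\le1}\frac{\rho_{\mathcal Y}(y;\Delta,\eta)}{\Delta^2}\ \in[\sqrt T,T].$$

**Theorem 2.** *Let $\Theta_*\in\mathcal C^0$ be $\kappa$-regular and let $y_*\in\mathcal Y$.*

*(a) Suppose that $y_*$ maximizes $f$ over $\mathcal Y$. There is a constant $C_0$ such that, if $B\ge C_0\Psi_T\big(y_*,\frac{\delta}{100dm}\big)$, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\,mT^{1/m}B\log(2T/\delta).$$

*(b) Let $f(y)=-\|y-y_*\|$ and let the noise be Gaussian. Every $\delta$-safe algorithm satisfies, with probability at least $1/2$,*
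$$R_T\ge c\,\Psi_T(y_*,8d\delta)-2\sqrt T .$$

The choice $m=\lceil\log(1+T)\rceil$ gives $mT^{1/m}=\mathcal O(\log T)$. The lower bound holds at the given $\Theta_*$, even for an algorithm designed to perform well at that parameter. The budget $B$ affects only the regret of Algorithm 1, never its safety.

For a class $\mathcal P$, define
$$\mathrm{VSharp}_{\mathcal P}=\sup_{\Theta\in\mathcal P}\mathrm{VSharp}_{\Theta\mathcal A\cap\mathcal E},\qquad\Psi_T(\eta)=\sup_{T^{-1/2}\le\Delta\le1}\frac{\mathrm{VSharp}_{\mathcal P}(\Delta,\eta)}{\Delta^2}.$$
These do not depend on the unknown parameter, so they can be used to set $B$. If $\mathcal E\subseteq\Theta\mathcal A$ for all $\Theta\in\mathcal P$, then $\mathrm{VSharp}_{\mathcal P}=\mathrm{VSharp}_{\mathcal E}$.

**Corollary 1.** *Let $\mathcal P\subseteq\mathcal C^0$ have nonempty interior and consist of $\kappa$-regular matrices. For all $T,\delta,m$,*
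$$c\,\Psi_T(8d\delta)\ \le\ \mathfrak R_T(\delta)\ \le\ C\,mT^{1/m}\log(2T/\delta)\,\Psi_T\Big(\frac\delta{100dm}\Big),\tag{4}$$
*where $c$ may also depend on $\mathcal P$. Consequently,*
$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{\log\mathfrak R_T(\delta)}{\log T}=1-\frac\alpha2,\qquad\text{where}\quad\alpha=\lim_{\eta\downarrow0}\liminf_{\Delta\downarrow0}\frac{\log\mathrm{VSharp}_{\mathcal P}(\Delta,\eta)}{\log\Delta}.$$
*Also, for all but countably many $b>0$,*
$$\limsup_{T\to\infty}\frac{\log\mathfrak R_T(T^{-b})}{\log T}=\limsup_{T\to\infty}\frac{\log\Psi_T(T^{-b})}{\log T}.$$

For feasible sets as in Proposition 1(b) and small $\delta$, sharpness of order $\Delta^\alpha$ therefore gives the rate $T^{1-\alpha/2}$, up to logarithmic factors. Sharp corners of such sets are costly for every safe algorithm. In contrast, almost every point of every compact set is easy.

**Corollary 2.** *Fix $\delta$ and $m$, and let $\Theta_*$ be $\kappa$-regular. If $f$ is maximized over $\mathcal Y$ at a Lebesgue density point of $\mathcal Y$, then Algorithm 1 with $B=\sqrt T\log(3T)$ has $\mathbb ER_T=\tilde{\mathcal O}(T^{1/2+1/m})$.*

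The proofs are in Appendix B. For the upper bound, we show that changing the parameter within $\mathcal C_t$ is equivalent to applying a near-identity linear map to the actions. Such a map can move any single action into a hole, but it changes volumes by at most a constant factor. For the lower bound, we perturb the parameter at random by an undetectable amount. The response to each action then spreads over a ball, and safety forces that ball to be clean.

We next characterize learnability, without assuming $\kappa$-regularity. Let
$$f_{\rm int}=\sup_{\operatorname{int}\mathcal Y}f,\qquad f_{\rm ess}=\sup\big\{v:|\mathcal Y\cap\{f>v\}|>0\big\},$$
so that $f_{\rm int}\le f_{\rm ess}\le f_*$.

**Theorem 3.** *Let $\Theta_*\in\mathcal C^0$ have full rank, and fix $\delta\in(0,1)$.*

*(a) Algorithm 1 with $B=\sqrt T$ and $m=3$ satisfies $\mathbb E\sum_t(f_{\rm ess}-f(\Theta_*x_t))_+=o(T)$.*

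*(b) Under Gaussian noise, every $\delta$-safe algorithm satisfies $\max_tf(\Theta_*x_t)\le f_{\rm ess}$ with probability at least $1-\delta$.*

*(c) Under zero noise, every deterministic $\delta$-safe algorithm satisfies $\max_tf(\Theta_*x_t)\le f_{\rm int}$.*

*Hence sublinear regret is attainable at $\Theta_*$ if and only if $f_{\rm ess}=f_*$. It is attainable for every Lipschitz reward if and only if $|\mathcal Y\cap\mathcal B(y,s)|>0$ for all $y\in\mathcal Y$ and $s>0$.*

The proof is in Appendix C. Part (c) concerns the worst case over Assumption 2. Under Gaussian noise, a deterministic algorithm could extract random bits from its observations.

## 5. Examples

We evaluate the optimal regret for two safety sets. In both, $n=d=1$, $\mathcal A=[-1,1]$, $S=5$, $r=1/10$ and $\mathcal P=[3,4]$, so that $\mathcal Y=\mathcal E$. The proofs are in Appendix D.

The first set requires a frequency to avoid all resonances. For $\tau>1$ and $0<\gamma\le1/8$, let
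$$\mathcal D=\{y:|y-p/q|\ge\gamma q^{-1-\tau}\text{ for all integers }p\text{ and }q\ge1\}.$$
This is the Diophantine condition used in the stability theory of oscillations (Pöschel, 2001). The set $\mathcal D$ has empty interior, and it contains the golden ratio $\varphi$.

**Theorem 4.** *Let $\mathcal E=[-\frac12,\frac12]\cup(\mathcal D\cap[1,2])$ and $f(y)=-|y-\varphi|$. Up to constants depending on $\gamma,\tau$ and factors polylogarithmic in $T/\delta$, the minimax regret $\mathfrak R_T(\delta,f)$ is*
$$\min\Big\{T,\ \sqrt T+\delta^{-\frac{2(\tau+1)}{\tau(\tau-1)}}\Big\}.$$

For $\tau\ge6$, this is $\tilde{\mathcal O}(\sqrt T)$ even at $\delta=1/T$. On the same problem, an algorithm that keeps its responses in the interior of $\mathcal E$ has regret at least $T$. By Theorem 3(c), so does every deterministic $\delta$-safe algorithm in the worst case.

The second set has holes of fixed relative size $p\in(0,1)$ that become very fine near the optimum. Let $I_j=[1-2^{-j},1-2^{-j-1}]$ and $h_j=2^{-4^j}$, and define
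$$\mathcal E=[-\tfrac12,\tfrac12]\cup\{1\}\cup\bigcup_{j\ge1}\{y\in I_j:\operatorname{dist}(y/h_j,\mathbb Z)\ge p/2\}.$$

**Theorem 5.** *For this set, let $f(y)=-|y-1|$. If $k\ge0$ is an integer and $1-(1-p)^k<\delta<1-(1-p)^{k+1}$, then*
$$\mathfrak R_T(\delta,f)=T^{a_k+o(1)},\qquad a_k=\frac1{2-2^{-k}}.$$

Here $[1-2\Delta,1]$ is $2p$-clean for all small $\Delta$, so $\Psi_T(1,2p)=\mathcal O(\sqrt T)$. Yet the regret exponent exceeds $1/2$ for every $\delta<1$. Since $p$ can be arbitrarily small, no general upper bound of the form $\tilde{\mathcal O}(\Psi_T(y_*,\delta/C))$ holds with a constant $C$. A growing loss in the tolerance, as in Theorem 2(a), is therefore unavoidable.

## Appendix A. Proofs from Sections 3 and 4.1

### A.1 Proof of Lemma 1

Playing $x$ for $N$ rounds multiplies $\det V_t$ by $1+N\|x\|^2_{V_t^{-1}}$. Each completed phase therefore multiplies it by at least $(1+T)^{1/m}$. At the start of any phase, $1\le\det V_t<(1+T)^d$. Hence there are at most $dm$ phases.

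Pure exploration is safe by Assumption 4. Conditionally on any history with $\Theta_*\in\mathcal C_t$, the next draw is unsafe with probability at most $\delta_0$. The probability of any unsafe round is thus at most $\delta/(2T)+dm\delta_0\le\delta$.

For the regret, work on the event of Theorem 1. By (1) and $B\ge\sqrt T$,
$$|f(\hat\Theta_tx)-f(\Theta_*x)|\le\frac{w_t(x)}2\le\frac{\sqrt Tw_t(x)^2+1/\sqrt T}4\le\frac B4\Big(w_t(x)^2+\frac1T\Big).$$
It follows that $U_t\ge v-2B/T$ on the support of the measure in (3). The drawn action $x$ then also has $U_t(x)\ge v-2B/T$. Using the display again gives
$$v-f(\Theta_*x)\le3B\big(w_t(x)^2+1/T\big).$$
Since $\|x\|_{V_t^{-1}}\le1$, the length $N$ of the phase satisfies $Nw_t(x)^2\le4\beta(1+T)^{1/m}$. All phases together contribute at most $3B\big(4\beta dm(1+T)^{1/m}+1\big)$.

Any single round costs at most $2\sqrt nS$. Pure exploration therefore contributes at most $C\beta B$, and the failure event of Theorem 1 contributes at most $\sqrt nS$ in expectation. Finally, $\beta\le C\log(2T/\delta)$. ∎

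### A.2 Proof of Proposition 1

Since $\mathcal D$ is closed, a ball is $0$-clean exactly when it lies in $\mathcal D$. Shrinking such a ball to radius $\Delta$ gives (a).

For (b), let $\mathcal B(z,s)$ be $\eta$-clean. If some $z'\in\mathcal B(z,s/2)$ were outside $\mathcal D$, then
$$|\mathcal B(z,s)\setminus\mathcal D|\ge\vartheta|\mathcal B(z',s/2)|>\eta|\mathcal B(z,s)|,$$
a contradiction. So $\mathcal B(z,s/2)\subseteq\mathcal D$, which gives the first inequality. The second is monotonicity in $\eta$. ∎

### A.3 Proof of Proposition 2

In case (i), take $x'=\Theta^{-1}y$. Case (ii) is the error bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the constraint residual, with a constant independent of the right-hand side. We apply it to the system $x'\in\mathcal A$, $\Theta x'=y$.

In case (iii), compactness gives $h>0$ with $\mathcal E+\mathcal B(0,h)\subseteq\Theta\mathcal A$. Let $D=\|y-\Theta x\|>0$, and choose $x''\in\mathcal A$ with $\Theta x''=y+h(y-\Theta x)/D$. Then $x'=x+\frac D{D+h}(x''-x)$ lies in $\mathcal A$, satisfies $\Theta x'=y$, and has $\|x'-x\|\le2D/h$. ∎

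## Appendix B. Proof of Theorem 2 and Its Corollaries

### B.1 Upper Bound

We first show that a ball of actions that is mostly safe under $\Theta_*$ is mostly safe under every plausible parameter.

**Lemma 2.** *Suppose that a phase starts with $\Theta_*\in\mathcal C_t$, that $\sigma_n(\Theta_*)\ge1/\kappa$, and that $\sqrt B\ge2d\kappa$. Let $Q=\mathcal B(x_0,\varrho)\subseteq\mathcal A$ satisfy $w_t\le\varrho/(d\kappa)$ on $Q$, and let $Q^+=\mathcal B(x_0,(1+1/d)\varrho)$. If*
$$|\{x\in Q^+:\Theta_*x\notin\mathcal E\}|\le\tfrac{\delta_0}6|Q^+|,$$
*then the uniform distribution on $Q$ is admissible.*

*Proof.* Fix $\Theta\in\mathcal C_t$ and set $J=I+\Theta_*^+(\Theta-\Theta_*)$. Since $\Theta_*\Theta_*^+=I$, we have $\Theta=\Theta_*J$. By (1), $\|Jx-x\|\le\kappa w_t(x)$ for every $x$. This gives $JQ\subseteq Q^+$. Together with (2), it also shows that $J-I$ has operator norm at most $1/(2d)$. Hence $|\det J|\ge(1-\frac1{2d})^d\ge\frac12$.

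Let $F=\{x\in Q:\Theta x\notin\mathcal E\}$. Then $JF\subseteq\{x\in Q^+:\Theta_*x\notin\mathcal E\}$, so
$$|F|\le2|JF|\le\tfrac{\delta_0}3(1+1/d)^d|Q|\le\delta_0|Q|.\qquad∎$$

*Proof of Theorem 2(a).* Set
$$\eta=\frac{\delta}{100dm},\qquad \Psi=\Psi_T(y_*,\eta),\qquad K=\frac{12n^{3/2}d\kappa(1+S)}r,\qquad C_0=16\kappa K^2 .$$
Then $B\ge\sqrt T$ and $\sqrt B\ge2d\kappa$. Choose $x_*\in\mathcal A$ with $\Theta_*x_*=y_*$. Consider a phase that starts with $\Theta_*\in\mathcal C_t$. Since pure exploration has ended, $B\le T$. By Lemma 1, it suffices to verify (3) with $v=f_*$.

*Step 1: a clean ball of responses.* Define
$$u=\max\{w_t(x_*),T^{-1/2}\},\qquad\Delta=Ku,\qquad D=\frac{Bu^2}{8\kappa}.$$
By (2), $u\le B^{-1/2}$. Therefore $\Psi\Delta^2\le D/2\le1/16$, and in particular $\Delta\in[T^{-1/2},1]$. By the definition of $\Psi$, there is an $\eta$-clean ball for $\mathcal Y$ with
$$\mathcal B(z,s)\subseteq\mathcal B(y_*,D),\qquad\Delta\le s\le D.$$

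*Step 2: averaging.* Let $\varrho=2d\kappa u$ and $\lambda=\varrho/r=\Delta/(6n^{3/2}(1+S))$. For $y\in\mathcal Y$ and $\|\xi\|\le2\varrho$,
$$\|(1-\lambda)y+\Theta_*\xi-y\|\le\sqrt nS(\lambda+2\varrho)\le3\sqrt nS\lambda\le\frac s{2n}.\tag{5}$$
The set $\mathcal Y'=\mathcal Y\cap\mathcal B(z,(1-\frac1{2n})s)$ has volume at least $(\frac12-\eta)|\mathcal B(z,s)|\ge\frac14|\mathcal B(z,s)|$.

Draw $Y$ uniformly from $\mathcal Y'$ and, independently, $\xi$ uniformly from $\mathcal B(0,(1+1/d)\varrho)\subset\mathbb R^d$. By (5), the vector $(1-\lambda)Y+\Theta_*\xi$ lies in $\mathcal B(z,s)$. Since $\lambda\le1/(2n)$, its density is at most $4(1-\lambda)^{-n}/|\mathcal B(z,s)|\le8/|\mathcal B(z,s)|$. It therefore falls outside $\mathcal E$ with probability at most $8\eta$. By Fubini's theorem, some fixed $y\in\mathcal Y'$ satisfies
$$\mathbb P_\xi\big((1-\lambda)y+\Theta_*\xi\notin\mathcal E\big)\le8\eta\le\delta_0/6.\tag{6}$$

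*Step 3: a ball of actions.* Regularity gives $x'\in\mathcal A$ with $\Theta_*x'=y$ and $\|x'-x_*\|\le\kappa D$. Let
$$Q=\mathcal B((1-\lambda)x',\varrho)=(1-\lambda)x'+\lambda\mathcal B(0,r).$$
By convexity, $Q\subseteq\mathcal A$. Every $x\in Q$ has $\|x-x_*\|\le\kappa D+\lambda+\varrho\le2\kappa D$. By (2),
$$|w_t(x)-w_t(x_*)|\le2\kappa D/\sqrt B=\sqrt Bu^2/4\le u/4.$$
Consequently, on $Q$ we have both $w_t\le2u=\varrho/(d\kappa)$ and $w_t^2+1/T\ge u^2/2$.

By (6) and Lemma 2, the uniform distribution on $Q$ is admissible. By (5), $\Theta_*Q\subseteq\mathcal B(y_*,D)$. Thus every $x\in Q$ satisfies
$$f_*-f(\Theta_*x)\le D\le B\big(w_t(x)^2+1/T\big),$$
which is (3). ∎

### B.2 Lower Bound

*Proof of Theorem 2(b).* Of the regularity assumption, we use only $\sigma_n(\Theta_*)\ge1/\kappa$. Fix $t\in[T]$, and set
$$a=r/\kappa,\qquad\lambda=\frac1{8n(1+S)\sqrt t}.$$
The smallest singular value is at most the norm of any row, so $a\le S$. Also, $\mathcal B(0,a)\subseteq\Theta_*\mathcal B(0,r)\subseteq\mathcal Y$. For $j\in[d]$ and $W$ in the unit ball of $\mathbb R^n$, define
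$$\Theta_{j,W}=(1-\lambda)\Theta_*+\lambda aW\mathbf e_j^\top .$$
By convexity, $\Theta_{j,W}\in\mathcal C^0$ and $\Theta_{j,W}\mathcal A\subseteq\Theta_*\mathcal A$. Hence an action $x$ is safe under $\Theta_{j,W}$ exactly when $\Theta_{j,W}x\in\mathcal Y$. The difference $H=\Theta_{j,W}-\Theta_*$ satisfies
$$\|H\|_F\le2\sqrt nS\lambda\le\frac1{4\sqrt{nt}}.\tag{7}$$

*Step 1: change of measure.* Let $\mathbb P_*$ be the law of the first $t$ rounds under $\Theta_*$, and let $Z=\sum_{s\le t}\epsilon_sx_s^\top$. Since $\mathbb E_*\|Z\|_F^2\le nt$, the event $G=\{\|Z\|_F\le2\sqrt{nt}\}$ has probability at least $3/4$. On $G$, the log-likelihood ratio of every $\Theta_{j,W}$ to $\Theta_*$ is
$$\langle H,Z\rangle-\tfrac12\sum_{s\le t}\|Hx_s\|^2\ge-\tfrac12-\tfrac1{32}>-\log2 .$$
Safety under $\Theta_{j,W}$ therefore implies
$$\mathbb P_*\big(G\cap\{\exists s\le t:\Theta_{j,W}x_s\notin\mathcal Y\}\big)\le2\delta.$$
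Now take $W$ uniform on the unit ball, and consider the following function of the trajectory:
$$F=\sum_{j=1}^d\mathbb P_W\big(\exists s\le t:\Theta_{j,W}x_s\notin\mathcal Y\big).$$
We have $\mathbb E_*[F\mathbf 1_G]\le2d\delta$. By Markov's inequality, $F\le8d\delta$ with probability at least $\frac34-\frac14=\frac12$.

*Step 2: every response is close to a clean ball.* Assume $F\le8d\delta$. Let $\Delta_t=\lambda ar/(2\sqrt d)$, which equals $c_1/\sqrt t$ for a constant $c_1\le1$. Fix $s\le t$.

If $\|x_s\|\ge r/2$, choose $j$ with $|x_s^j|\ge r/(2\sqrt d)$. Then $\Theta_{j,W}x_s$ is uniform on a ball of radius $\lambda a|x_s^j|\ge\Delta_t$. This ball is $8d\delta$-clean, and by (7) it lies in $\mathcal B(\Theta_*x_s,1/\sqrt t)$.

If $\|x_s\|<r/2$, then $\Delta_t\le a/2$ gives $\mathcal B(\Theta_*x_s,\Delta_t)\subseteq\Theta_*\mathcal B(0,r)\subseteq\mathcal Y$.

In both cases, $\rho_{\mathcal Y}(y_*;\Delta_t,8d\delta)\le\|\Theta_*x_s-y_*\|+1/\sqrt t$. Summing over $s\le t$ yields
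$$R_T\ge t\,\rho_{\mathcal Y}(y_*;c_1/\sqrt t,8d\delta)-\sqrt t.\tag{8}$$

*Step 3: choice of $t$.* Let $\Psi=\Psi_T(y_*,8d\delta)$. Choose $\Delta\in[T^{-1/2},1]$ with $\rho_{\mathcal Y}(y_*;\Delta,8d\delta)\ge\Psi\Delta^2/2$, and set $t=\lfloor c_1^2/\Delta^2\rfloor\le T$. If $t\ge1$, then $c_1/\sqrt t\ge\Delta$. Using monotonicity and $\rho_{\mathcal Y}\le1$ in (8), we get
$$R_T\ge c_1^2\Psi/2-1-\sqrt T.$$
If $t=0$, then $c_1^2\Psi/2\le1$, and the same bound is trivial. ∎

### B.3 Proof of Corollaries 1 and 2

We first record a standard two-point bound. Fix $\Theta_0\in\operatorname{int}\mathcal P$, and let $\Theta_1=(1-h)\Theta_0$ with $h=c/\sqrt T\le1/2$. For small $c$, we have $\Theta_1\in\mathcal P$. By Pinsker's inequality, we may also assume that the two laws of the trajectory under Gaussian noise are within total variation $1/2$.

Let $y_0\ne0$ be feasible under both parameters, as is any nonzero point of $\Theta_0\mathcal B(0,r/2)$. Take $f(y)=-\|y-y_0\|$. For every $x$,
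$$\|\Theta_0x-y_0\|+\|\Theta_1x-y_0\|\ge\|(1-h)(\Theta_0x-y_0)-(\Theta_1x-y_0)\|=h\|y_0\|.$$
The two expected regrets therefore sum to at least $Th\|y_0\|/2$, and
$$\mathfrak R_T(\delta,f)\ge c\|y_0\|\sqrt T/4.\tag{9}$$

Theorem 2(b) gives $\mathfrak R_T(\delta)\ge c\Psi_T(8d\delta)-\sqrt T$. Combined with (9), this proves the lower bound in (4). The upper bound is Theorem 2(a) with $B=C_0\Psi_T(\delta/(100dm))$.

Let $\alpha(\eta)\in[0,1]$ be the inner limit in the definition of $\alpha$. It decreases to $\alpha$ as $\eta\downarrow0$. If $\alpha'<\alpha(\eta)$, then $\mathrm{VSharp}_{\mathcal P}(\Delta,\eta)=\mathcal O(\Delta^{\alpha'})$. If $\alpha'>\alpha(\eta)$, it is at least $\Delta^{\alpha'}$ along a sequence $\Delta\to0$, and we may take $T=\lceil\Delta^{-2}\rceil$. Hence
$$\limsup_{T\to\infty}\frac{\log\Psi_T(\eta)}{\log T}=1-\frac{\alpha(\eta)}2 .$$
By (4), the exponent of $\mathfrak R_T(\delta)$ lies between $1-\alpha(8d\delta)/2$ and $1-\alpha/2+1/m$. Let $m\to\infty$ and then $\delta\downarrow0$.

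The function $\psi(b)=\limsup_T\log\Psi_T(T^{-b})/\log T$ is nondecreasing. With $m=\lceil\log(1+T)\rceil$, (4) places the exponent of $\mathfrak R_T(T^{-b})$ between the left and right limits of $\psi$ at $b$. These agree for all but countably many $b$. This proves Corollary 1.

At a density point $y_*$, for fixed $\eta>0$, the ball $\mathcal B(y_*,\Delta)$ is $\eta$-clean for all small $\Delta$. Thus $\Psi_T(y_*,\eta)=\sqrt T$ for all large $T$, and Theorem 2(a) gives Corollary 2. ∎

## Appendix C. Proof of Theorem 3

*(a)* Fix $v<f_{\rm ess}$. The convex set $\Theta_*\mathcal A$ has a null boundary, and its interior equals $\Theta_*(\operatorname{int}\mathcal A)$. So almost every point of $\mathcal Y\cap\{f>v\}$ has a nonempty, relatively open fiber in $\operatorname{int}\mathcal A$. By Fubini's theorem, the set
$$F=\{x\in\operatorname{int}\mathcal A:\Theta_*x\in\mathcal E,\ f(\Theta_*x)>v\}$$
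has positive measure.

Choose a ball $Q$ centered at a density point of $F$, so small that $Q\subseteq\mathcal A$, that $f(\Theta_*x)>v$ on $Q$, and that $|Q^+\setminus F|\le\delta_0|Q^+|/6$. This ball does not depend on $T$. By (2), $w_t\le T^{-1/4}$ on $\mathcal A$. For large $T$, Lemma 2 therefore applies in every phase that starts with $\Theta_*\in\mathcal C_t$. Lemma 1 gives
$$\mathbb E\sum_t(v-f(\Theta_*x_t))_+=\mathcal O(T^{5/6}\log T).$$
Since $v<f_{\rm ess}$ was arbitrary, (a) follows.

For the other two parts, let $a=r\sigma_n(\Theta_*)$ and $\Theta_\lambda=(1-\lambda)\Theta_*+\lambda W$, where $W$ is uniform on the matrices with $\|W\|_F\le a$. As in Appendix B.2,
$$\Theta_\lambda\in\mathcal C^0,\qquad\Theta_\lambda\mathcal A\subseteq\Theta_*\mathcal A,\qquad\|\Theta_\lambda-\Theta_*\|_F\le2\sqrt nS\lambda .$$
For $x\ne0$, the vector $\Theta_\lambda x$ has a density, and its range is a ball that shrinks to $\Theta_*x$ as $\lambda\to0$. Since $0\in\operatorname{int}\mathcal Y$, every action with reward above $f_{\rm int}$ is nonzero.

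*(b)* The set $O=\{f>f_{\rm ess}\}$ is open, and $|O\cap\mathcal Y|=0$. If $\Theta_*x_t\in O$, then for all small $\lambda$ the vector $\Theta_\lambda x_t$ lies in $O\cap\Theta_*\mathcal A$. It is then outside $\mathcal E$ for almost every $W$. On the other hand, safety under $\Theta_\lambda$ and Pinsker's inequality give
$$\mathbb E_*\,\mathbb P_W(\exists t:\Theta_\lambda x_t\notin\mathcal E)\le\delta+C\lambda\sqrt T .$$
Letting $\lambda\to0$ and applying Fatou's lemma yields $\mathbb P_*(\exists t:\Theta_*x_t\in O)\le\delta$.

*(c)* Let $x_1,\dots,x_T$ be the actions under $\Theta_*$ with zero noise, and suppose that $f(\Theta_*x_t)>f_{\rm int}$ for some $t$. For small $\lambda$, the range of $\Theta_\lambda x_t$ is a ball in $\Theta_*\mathcal A\cap\{f>f_{\rm int}\}$. By the definition of $f_{\rm int}$, this ball is not contained in $\mathcal E$. So $x_t$ is unsafe under some $\Theta_*+H\in\mathcal C^0$ with $\|H\|_F\le p:=2\sqrt nS\lambda<1$.

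Under this parameter, let the noise at action $x$ equal $-Hx$ with probability $1-p$, and $(1-p)Hx/p$ otherwise. This noise has mean zero and coordinates in $[-1,1]$, so it satisfies Assumption 2. With probability at least $(1-p)^T$, the observations coincide with the noiseless observations under $\Theta_*$. The algorithm then plays the unsafe action $x_t$. For small $\lambda$ we have $(1-p)^T>\delta$, a contradiction.

The first equivalence in the theorem follows from (a) and (b). If every ball centered in $\mathcal Y$ meets $\mathcal Y$ in positive measure, continuity gives $f_{\rm ess}=f_*$ for every $f$. If this fails at some $y$, then $f=-\|\cdot-y\|$ has $f_{\rm ess}<f_*$. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Theorem 4

Let $\chi=\tau(\tau-1)/(\tau+1)$. Constants here depend on $\gamma$ and $\tau$. The *hole* of $p/q$ is the open interval of radius $\gamma q^{-1-\tau}$ around it. We use two classical facts: $|\varphi-p/q|\ge1/(3q^2)$ for all fractions, and every Fibonacci number $q$ has a coprime $p$ with $|\varphi-p/q|\le q^{-2}$.

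**Lemma 3.** *For $s\le1$, every interval $[z-s,z+s]$ has at least a fraction $cs^\chi$ of its length outside $\mathcal D$.*

*Proof.* If the middle half of the interval misses $\mathcal D$, the claim is immediate. Otherwise, by passing to a subinterval of half the length, we may assume $z\in\mathcal D$. The lattice
$$\Lambda=\big\{\big(q\sqrt s,\ (p-qz)/\sqrt s\big):p,q\in\mathbb Z\big\}$$
has covolume one. By Minkowski's theorem, its shortest nonzero vector has length $\ell\le2$. For $q\ne0$, the condition $z\in\mathcal D$ gives
$$\max\{|q|s,|p-qz|\}\ge\max\{|q|s,\gamma|q|^{-\tau}\}\ge\gamma s^{\tau/(\tau+1)}.$$
The same final bound holds when $q=0$ and $p\neq0$. Hence $\ell\sqrt s\ge\gamma s^{\tau/(\tau+1)}$.

The lattice lies on parallel lines $1/\ell$ apart, with spacing $\ell$ along each line. Consider the disc with center $(12/\ell,0)$ and radius $4/\ell$. Two of the lines pass within $1/\ell$ of its center, and at least one of them avoids the origin. That line meets the disc in a chord of length at least $7/\ell$, which contains at least $\lfloor7/\ell^2\rfloor\ge\ell^{-2}$ lattice points.

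These points have distinct slopes as seen from the origin. They therefore give distinct fractions with $|p/q-z|\le s/2$ and $1\le q\le N:=16/(\ell\sqrt s)$. Such fractions are $N^{-2}$-separated. The open intervals of radius $\gamma N^{-1-\tau}$ around them are thus disjoint. They also miss $\mathcal D$ and lie in $[z-s,z+s]$. The fraction of the interval that they occupy is at least
$$\gamma N^{-1-\tau}/(\ell^2s)=\gamma N^{1-\tau}/256\ge cs^\chi.\qquad∎$$

The next lemma finds clean intervals beside the resonances that best approximate $\varphi$.

**Lemma 4.** *There is $c_2>0$ such that, for $\eta\in(0,1]$ and $s\le c_2\eta^{1/\chi}$,*
$$\rho_{\mathcal E}(\varphi;s,\eta)\le C\big(s+s^2\eta^{-2/(\tau-1)}\big).$$

*Proof.* Let $q_0=\min\{s^{-1/2},\,c_3\eta^{1/(\tau-1)}/s\}$, where $c_3$ is chosen at the end, independently of $c_2$. The hypothesis gives $\eta^{1/(\tau-1)}\ge(s/c_2)^{\tau/(\tau+1)}$. For small $c_2$, it follows that $q_0\ge2s^{-1/(\tau+1)}$.

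Take a Fibonacci number $q\in[q_0/2,q_0]$ and its numerator $p$, and set $I=[p/q+s,\,p/q+3s]$. We can make $q$ as large as needed by decreasing $c_2$. Since $q^{-1-\tau}\le s\le q^{-2}$, the interval $I$ misses the hole of $p/q$ and lies in $\mathcal B(\varphi,4q^{-2})\subset[1,2]$.

Suppose that the hole of another reduced fraction $p'/q'$ meets $I$. Then $1/(3q'^2)\le4q^{-2}+\gamma q'^{-2}$, so $q'\ge q/5$. For large $q$, this gives $\gamma q'^{-\tau}\le1/(2q)$. Hence
$$\frac1{qq'}\le\Big|\frac{p'}{q'}-\frac pq\Big|\le3s+\frac1{2qq'},$$
and so $q'\ge N_0:=1/(6sq)$.

Let $N=2^iN_0$ with $i\ge0$. The fractions with $q'\in[N,2N)$ are $1/(4N^2)$-separated, so at most $8sN^2+2$ of their holes meet $I$. Since $sN^2\ge1/36$, this number is at most $80sN^2$. Summing the lengths over $i$,
$$|I\setminus\mathcal D|/|I|\le CN_0^{1-\tau}\le C'c_3^{\tau-1}\eta .$$
For small $c_3$, the interval $I$ is therefore $\eta$-clean, and $\rho_{\mathcal E}(\varphi;s,\eta)\le4q^{-2}\le16q_0^{-2}$. ∎

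By Lemma 3, $\rho_{\mathcal E}(\varphi;\Delta,\eta)\ge1/4$ whenever $\Delta\ge C\eta^{1/\chi}$. For an upper bound, use Lemma 4 when $\Delta\le c_2\eta^{1/\chi}$ and $\rho_{\mathcal E}\le1$ otherwise. Since $1/(\tau-1)\le1/\chi$, we conclude that $\Psi_T(\varphi,\eta)$ is within constant factors of
$$\min\{T,\ \sqrt T+\eta^{-2/\chi}\}.$$
Theorem 4 now follows from Theorem 2 and from (9) with $y_0=\varphi$. ∎

### D.2 Proof of Theorem 5

We write $\theta$ for the scalar parameter. All asymptotics are as $T\to\infty$ with $p,k,\delta$ fixed.

*Upper bound.* Let $t_i=\lceil T^{a_k(2-2^{1-i})}\rceil$ for $i\in[k+1]$. Then $t_{k+1}=T$ and $t_{i+1}=\mathcal O(T^{a_k}\sqrt{t_i})$. Let $s_i=10\sqrt{\beta/t_i}$.

Play $r$ until time $t_1$. At time $t_i$, for $i\le k$, draw $Y_i$ uniformly from $[1-3s_i,1-2s_i]$. Until time $t_{i+1}$, play $Y_i/\hat\theta_{t_i}$ if $\hat\theta_{t_i}\in[2,5]$, and play $r$ otherwise. For large $T$, all actions lie in $[1/10,1]$. Theorem 1 then gives $|\hat\theta_{t_i}-\theta|\le s_i$ for all $i$, except with probability at most $1/T$.

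Condition on a history at time $t_i$ for which this bound holds and $\hat\theta_{t_i}\in[2,5]$. The new response is uniform on an interval of length at least $s_i/2$ inside $[1-4s_i,1-s_i]$. This interval meets at most four blocks $I_j$, each with $h_j=o(s_i)$. The action is therefore safe with conditional probability $1-p-o(1)$, uniformly over such histories and over $\theta\in[-5,5]$.

Conditioning successively, all rounds are safe with probability at least $(1-p)^k-o(1)>1-\delta$. For $\theta\in[3,4]$, the expected regret is $\mathcal O(t_1+\sum_it_{i+1}s_i)=\tilde{\mathcal O}(T^{a_k})$.

*Lower bound.* Fix $a\in(0,a_k)$. Suppose that, for infinitely many $T$, a $\delta$-safe algorithm has $\mathbb ER_T\le T^a$ for all $\theta\in[3,4]$ under Gaussian noise. Draw $\theta$ uniformly from $[3,4]$, and let $\omega_t$ be the first $t$ rounds generated under $\theta$. If $\xi$ is independent and uniform on $[-h,h]$, with $h\le1$, then
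$$\mathrm{TV}\big((\theta,\omega_t),\,(\theta+\xi,\omega_t)\big)\le2h\sqrt t.\tag{10}$$
Indeed, shifting the prior costs at most $h$. Generating the data under the shifted parameter costs at most $h\sqrt t/2$, by Pinsker's inequality.

*Step 1: the algorithm visits $k+1$ separated scales.* Let $t_1=\lceil T^{a+2\zeta}\rceil$ and $t_{i+1}=\lceil T^{a+3\zeta}\sqrt{t_i}\rceil$. Since $a(2-2^{-k})<1$, we can fix $\zeta\in(0,1/2)$ so that $t_1,\dots,t_{k+1}\le T$ for large $T$. By the regret bound, there is a deterministic round $u_i\le t_i$ at which $g_i=|\theta x_{u_i}-1|$ has mean at most $T^a/t_i$. Hence $g_i\le T^{a+\zeta}/t_i$ with probability $1-o(1)$.

Next apply (10) with $t=t_i$ and $h=T^{-\zeta/2}t_i^{-1/2}$. The event $|(\theta+\xi)x_{u_i}-1|\le T^{-\zeta}t_i^{-1/2}$ forces $x_{u_i}\ge1/10$, so its probability over $\xi$ is at most $10T^{-\zeta/2}$. It follows that $g_i\ge T^{-\zeta}t_i^{-1/2}$ with probability $1-o(1)$. Combining the two bounds, with probability $1-o(1)$,
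$$g_1\le T^{-\zeta},\qquad g_{i+1}\le T^{-\zeta}g_i\quad(i\le k),\qquad g_{k+1}\ge1/T.\tag{11}$$

*Step 2: the risks at these scales are asymptotically independent.* Now take $h=T^{-2}$. By safety and (10),
$$1-\delta\le\mathbb P\big((\theta+\xi)x_{u_i}\in\mathcal E\text{ for all }i\in[k+1]\big)+o(1).\tag{12}$$
Condition on $(\theta,\omega_T)$ satisfying (11). As $\xi$ varies, each $(\theta+\xi)x_{u_i}$ stays on one side of $1$, at distance $(1+o(1))g_i$. If any of them exceeds $1$, the conditional probability in (12) is zero.

Otherwise, split $[-h,h]$ into at most $k+2$ intervals, on each of which the $i$th response stays in a single block $I_{j_i}$. By (11), $j_1<\dots<j_{k+1}$ and $2^{j_1}\ge T^\zeta/4$. On such an interval, the $i$th safety condition is periodic in $\xi$ with period $P_i=h_{j_i}/x_{u_i}\in[h_{j_i},10h_{j_i}]$. It allows one segment of length $(1-p)P_i$ per period. Since $h_j=2^{-4^j}$, we have $P_1=o(h)$ and $P_{i+1}=o(P_i)$, uniformly.

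An interval of length $L$ meets at most $L/P_i+2$ allowed segments of the $i$th condition. Applying this successively, the part of such an interval that satisfies all $k+1$ conditions has length at most
$$(L+2P_1)(1-p)\prod_{i=1}^k\Big(1-p+\frac{2P_{i+1}}{P_i}\Big).$$
Summing over the pieces, the conditional probability in (12) is at most $(1-p)^{k+1}+o(1)$. Thus $1-\delta\le(1-p)^{k+1}$, which contradicts the assumption on $\delta$. ∎
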